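# Polyhedricity of Sets with Bounds: A Characterization in Separable or Reflexive Vector Lattices, and the Critical Besov Spaces

Claude

*Autonomous unpublished manuscript*

Wachsmuth proved that sets with lower and upper bounds are $n$-polyhedric for all $n$ in Banach spaces which are vector lattices with strongly-weakly continuous lattice operations. We derive this conclusion from a strictly weaker truncation property. It requires neither the continuity of the lattice operations nor that the space is closed under them. In separable or reflexive Banach spaces which are vector lattices with a closed positive cone, the truncation property is also necessary, and it is equivalent to the polyhedricity of the positive cone alone. In the Besov spaces $B^s_{p,q}(\mathbb R^d)$ with $s>0$ and $p,q\in(1,\infty)$, we show that the conclusion holds if and only if $s\le 1+1/p$. This includes $H^{3/2}(\mathbb R^d)$, which is not a lattice.

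*Keywords:* Polyhedricity, $n$-polyhedric set, vector lattice, truncation, subseries convergence, Besov space.

*2020 Mathematics Subject Classification:* 46B40, 46N10, 46E35, 49K27.

## 1. Introduction

Polyhedricity of a convex set yields the directional differentiability of projections in Hilbert spaces and leads to second-order conditions without a curvature term. It is usually verified by means of an order structure. Mignot [12] did this for sets with bounds in Dirichlet spaces, and Haraux [10] for the positive cone of certain lattice-ordered Hilbert spaces. The most general result of this type known to us is due to Wachsmuth [16, Theorem 4.18]. Suppose that the Banach space $X$ is a vector lattice with a closed positive cone and that

$$x_n\to x\quad\Longrightarrow\quad \max(x_n,0)\rightharpoonup\max(x,0).\tag{1}$$

Then every set with bounds in $X$ is $n$-polyhedric for all $n$. Later, $n$-polyhedricity was applied to second-order conditions in [17], and non-polyhedric order intervals in dual spaces were studied in [5].

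These works do not say which assumption on $X$ is really needed. We answer this question for separable and for reflexive vector lattices. In Section 3 we introduce a *truncation property*, which follows from (1) and also makes sense for subspaces of vector lattices. Subsection 4.1 shows that it implies the $n$-polyhedricity of all sets with bounds.

Our main result is the converse in Subsection 4.2. If $X$ is a separable or reflexive vector lattice with a closed positive cone, then the polyhedricity of this cone already implies the truncation property, see Theorem 4.6. For these spaces, our assumption therefore cannot be weakened, and one single set decides about all sets with bounds.

In Subsection 4.3 we leave the class of lattices. For $B^s_{p,q}(\mathbb R^d)$ with $p,q\in(1,\infty)$, the range $0<s<1+1/p$ is covered by [16, Example 4.21(4)]. We prove that the exact range of positive $s$ is $s\le1+1/p$. Finally, Subsection 4.4 contains counterexamples. They show that (1) is not necessary, that the lattice structure alone is not sufficient, and that the converse needs some restriction on $X$.

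## 2. Notation

Let $X$ be a real Banach space with dual $X^\star$. We write $\mu^\perp$ for the kernel of $\mu\in X^\star$, and $A^\circ$ for the set of functionals which are non-positive on $A\subset X$. For a closed, convex set $K$ and $x\in K$, the radial and the tangent cone are

$$\mathcal R_K(x):=\bigcup_{t>0}t\,(K-x),\qquad \mathcal T_K(x):=\operatorname{cl}\mathcal R_K(x).$$

In a vector lattice we use $v^\pm:=\max(\pm v,0)$, $|v|:=v^++v^-$ and $[0,v]:=\{z\mid 0\le z\le v\}$. An *ideal* is a linear subspace $I$ such that $|z|\le|y|$ and $y\in I$ imply $z\in I$. For $u\ge0$, the set $I_u:=\{z\mid |z|\le t\,u\text{ for some }t>0\}$ is an ideal.

We will use *Yosida's representation theorem* [11, §45]: in an Archimedean vector lattice, $I_u$ is lattice isomorphic to a vector sublattice of the continuous functions on a compact space, with $u$ corresponding to the constant $1$. In particular, inequalities which involve finitely many linear and lattice operations can be checked for real numbers.

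## 3. Definitions and basic properties

### 3.1. Definitions

The following notions are taken from [16, Definitions 3.1 and 4.3].

**Definition 3.1.** A closed, convex set $K\subset X$ is *$n$-polyhedric*, $n\in\mathbb N_0$, if

$$\mathcal T_K(x)\cap\bigcap_{i=1}^n\mu_i^\perp=\operatorname{cl}\Big(\mathcal R_K(x)\cap\bigcap_{i=1}^n\mu_i^\perp\Big)\tag{2}$$

for all $x\in K$ and $\mu_1,\dots,\mu_n\in X^\star$. It is *polyhedric* if (2) holds with $n=1$ for all $x\in K$ and $\mu_1\in\mathcal T_K(x)^\circ$.

The next assumption is in force throughout the paper.

**Assumption 3.2.** *The Banach space $X$ is a linear subspace of an Archimedean vector lattice $L$, and the cone $C:=\{x\in X\mid x\ge0\}$ is closed in $X$.*

All lattice operations are performed in $L$. We say that *$X$ is a vector lattice* if $L=X$. Since a closed cone is Archimedean, this is the setting of [16, Definition 4.6]. The norm is not assumed to be monotone.

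**Definition 3.3.** A closed, convex set $K\subset X$ is a *set with bounds* if it contains every $u\in X$ which satisfies

$$\min(y_1,\dots,y_N)\le u\le\max(y_1,\dots,y_N)$$

for some $y_1,\dots,y_N\in K$.

The cone $C$ is a set with bounds. If $X$ is a vector lattice, every set with bounds in the sense of [16, Definition 4.9] satisfies Definition 3.3. Indeed, such a set is the intersection of a set which is stable under minima and under adding $C$ with a set which is stable under maxima and under subtracting $C$. If $L$ is the space of measurable functions and $X$ embeds continuously into some $L^p$, then $\{u\in X\mid u_a\le u\le u_b\text{ a.e.}\}$ is a set with bounds for all measurable $u_a,u_b$ with values in $[-\infty,\infty]$.

We write $z\preceq v$ if $-v^-\le z\le v^+$. For functions, this means that $z$ lies pointwise between $0$ and $v$. The relation $\preceq$ is transitive, and $z\preceq v$ implies $|z|\le|v|$ and $v-z\preceq v$.

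**Definition 3.4.** For $v\in X$ and a sequence $\{e_n\}\subset X$, we define the convex set

$$Z(v,\{e_n\}):=\Big\{z\in X\;\Big|\; z\preceq v,\ \ |z|\le t\max_{n\le N}\big(|v|-|e_n|\big)^+\text{ for some }t>0,\ N\in\mathbb N\Big\}.$$

The space $X$ has the *truncation property* if $v\in\operatorname{cl}Z(v,\{e_n\})$ whenever $v\in X$ and $e_n\to0$ in $X$.

Roughly speaking, $v$ can be cut off at small cost where it is dominated by elements of small norm. This resembles the approximation properties known from spectral synthesis in Sobolev spaces, see [1, Chapters 9 and 10].

### 3.2. Basic properties

In this subsection, $X$ is a vector lattice. The Krein–Šmulian theorem [2, Theorem 2.37] states that in a Banach space with a closed, generating cone every $y$ is a difference of two positive elements whose norms are at most a fixed multiple of $\|y\|$. Hence, there is $M>0$ such that

$$\forall y\in X\ \ \exists r\in C:\qquad |y|\le r,\quad\|r\|\le M\,\|y\|.\tag{3}$$

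The same holds within every closed ideal of $X$, with a constant depending on the ideal.

For $x\in C$ we have $\mathcal R_C(x)=\{y-t\,x\mid y\in C,\ t\ge0\}$. Thus, $-\mathcal T_C(x)^\circ$ consists of the positive functionals in $X^\star$ which vanish at $x$.

**Lemma 3.5.** *Let $x\in C$. Then $v\in\mathcal T_C(x)$ if and only if there are $t_n\ge0$ and $r_n\in C$ with $r_n\to0$ and $v^-\le t_nx+r_n$.*

*Proof.* Let $v=y_n-t_nx+e_n$ with $y_n\in C$ and $e_n\to0$. By (3), there is a null sequence $r_n\ge|e_n|$. Then $-v\le t_nx+r_n$, and the right-hand side is positive. Conversely, the stated inequality implies $v+r_n\in\mathcal R_C(x)$. □

**Lemma 3.6.** *Condition (1) implies the truncation property.*

*Proof.* Let $v\in X$ and $e_n\to0$, and choose a null sequence $r_n\ge|e_n|$. The elements $z_n:=(v-r_n)^+-(-v-r_n)^+$ satisfy $z_n\preceq v$ and $|z_n|=(|v|-r_n)^+$. Hence, $z_n\in Z(v,\{e_n\})$. By (1) we have $z_n\rightharpoonup v$, and Mazur's lemma yields the claim. □

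## 4. Polyhedricity of sets with bounds

### 4.1. Sufficiency of the truncation property

In this subsection, $X$ need not be a vector lattice. The idea of approximating a tangent direction $v$ by radial directions between $0$ and $v$ comes from [12, Théorème 3.2] and [16, Lemma 4.17].

**Lemma 4.1.** *Suppose that $X$ has the truncation property. Let $K$ be a set with bounds, $x\in K$ and $v\in\mathcal T_K(x)$. Then $\mathcal R_K(x)\cap F$ is dense in the convex cone*

$$F:=\{u\in X\mid u\preceq t\,v\text{ for some }t>0\}.$$

*Proof.* We choose $w_n\in\mathcal R_K(x)$ with $e_n:=v-w_n\to0$. Let $z\in Z(v,\{e_n\})$, with $t$ and $N$ as in Definition 3.4. Then

$$z\le\min\Big(v^+,\ t\max_{n\le N}(|v|-|e_n|)^+\Big)\le t\max(0,w_1,\dots,w_N).$$

For real numbers, the second inequality is seen by distinguishing $v>0$ and $v\le0$. In the same way, $z\ge t\min(0,w_1,\dots,w_N)$. Take $\tau>0$ with $x+\tau w_n\in K$ for all $n\le N$. Definition 3.3, applied to these points and $x$, gives $x+(\tau/t)\,z\in K$. Thus, $Z(v,\{e_n\})\subset\mathcal R_K(x)\cap F$.

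If $u\in X$ and $u\preceq v$, then $u\in\operatorname{cl}Z(u,\{e_n\})\subset\operatorname{cl}Z(v,\{e_n\})$. The claim follows by scaling. □

**Theorem 4.2.** *If $X$ has the truncation property, then every set with bounds is $n$-polyhedric for all $n\in\mathbb N_0$.*

*Proof.* Let $K$ be a set with bounds and $x\in K$. Let $\Lambda=(\mu_1,\dots,\mu_n)\colon X\to\mathbb R^n$, and let $v\in\mathcal T_K(x)$ satisfy $\Lambda v=0$. We use the cone $F$ from Lemma 4.1.

If $u\preceq t\,v$, then $t\,v-u\in F$ and $\Lambda(t\,v-u)=-\Lambda u$. Hence, $V:=\Lambda F$ is a linear subspace of $\mathbb R^n$. The convex cone $\Lambda(\mathcal R_K(x)\cap F)$ is dense in $V$ and therefore equal to $V$. Consequently, there are $u_i^\pm\in\mathcal R_K(x)$ with $\Lambda u_i^\pm=\pm\xi_i$, where $\{\xi_i\}$ is a basis of $V$.

Now take $z_k\in\mathcal R_K(x)\cap F$ with $z_k\to v$. Then $\Lambda z_k\to0$ in $V$. By adding to $z_k$ a combination of the $u_i^\pm$ with non-negative coefficients tending to zero, we obtain a sequence in $\mathcal R_K(x)\cap\ker\Lambda$ with limit $v$. The other inclusion in (2) is clear. □

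### 4.2. Necessity in vector lattices

A Banach space has *Corson's property* [6] if every family of closed, convex subsets with empty intersection has a countable subfamily with empty intersection. Separable spaces and reflexive spaces have this property, since they are Lindelöf in the weak topology.

A space with Corson's property contains no isomorphic copy of $\ell^\infty$. Indeed, the property passes to closed subspaces, $\ell^\infty$ contains a copy of $\ell^1(\mathbb R)$, and the sets $\{y\in\ell^1(\mathbb R)\mid\sum_\tau y_\tau=1,\ y_t=0\}$, $t\in\mathbb R$, violate it. This allows us to use the following result.

**Theorem of Diestel and Faires** ([7], see [8, Corollary I.4.7]). *Suppose that $X$ contains no copy of $\ell^\infty$ and that $\Gamma\subset X^\star$ separates the points of $X$. Let $\{h_j\}_{j\ge0}\subset X$ be such that for every $S\subset\mathbb N_0$ there is $h_S\in X$ with $\sum_{j\in S}\langle f,h_j\rangle=\langle f,h_S\rangle$ for all $f\in\Gamma$. Then $\sum_jh_j$ converges in norm.*

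In the next three lemmas we assume that *$X$ is a vector lattice with Corson's property and that $C$ is polyhedric*. We fix an ideal $I\subset X$ and set

$$\hat I:=\{u\in C\mid\forall\delta>0\ \exists r\in C:\ \|r\|\le\delta,\ (u-r)^+\in I\}.$$

This is a convex cone. It follows from the definition that $\hat I$ contains every $u\in C$ which satisfies $u\le u_n+r_n$ with $u_n\in\hat I$, $r_n\in C$ and $r_n\to0$.

We are going to show $v\in\operatorname{cl}(I\cap[0,v])$ for all $v\in\hat I$. The difficulty is that we have no bound for the norm of $(v-r)^+$. As a first step, polyhedricity allows us to choose $r$ within $\hat I$ and with a controlled support.

**Lemma 4.3.** *Let $u\in\hat I$ and $\delta>0$. Then there is $a\in\hat I$ with $\|a\|\le\delta$ and $(u-a)^+\in I$ such that, for all $y\in C$, $\min(u,y)=0$ implies $\min(a,y)=0$.*

*Proof.* We take a null sequence $r_n\in C$ with $i_n:=(u-r_n)^+\in I$ and set

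$$x:=\sum_{n=1}^\infty\gamma_n\,i_n,\qquad\gamma_n:=\frac{2^{-n}}{1+\|i_n\|}.$$

Then $0\le x\le u$ and $u\le\gamma_n^{-1}x+r_n$. By Lemma 3.5, $\pm u\in\mathcal T_C(x)$. For $f\in\Phi:=-\mathcal T_C(x)^\circ$ and $t\in\mathbb N$, we consider the closed, convex set

$$A(f,t):=\{a\in C\mid\|a\|\le\delta/2,\ \langle f,a\rangle=0,\ u\le t\,x+a\}.$$

First, we show that for every $f\in\Phi$ there is $t$ with $A(f,t)\ne\emptyset$. By (3), the seminorm $y\mapsto\langle f,|y|\rangle$ is continuous. Its kernel $N_f$ is a closed ideal which contains $x$ and $u$. Since $C$ is polyhedric, there are

$$w_n=y_n-t_nx\in f^\perp,\qquad y_n\in C,\quad t_n\ge0,\qquad w_n\to-u.$$

We have $\langle f,y_n\rangle=0$, so $u+w_n$ is a null sequence in $N_f$. We apply (3) in $N_f$. For large $n$, this gives $a\in N_f\cap C$ with $\|a\|\le\delta/2$ and $u+w_n\le a$. Hence, $u\le t_nx+a$.

Second, we show that $\bigcap_{f\in\Phi}A(f,t)\neq\emptyset$ for some $t$. Otherwise, Corson's property provides, for every $t\in\mathbb N$, a countable set $\Phi_t\subset\Phi$ with $\bigcap_{g\in\Phi_t}A(g,t)=\emptyset$. Let $f\in\Phi$ be a norm-convergent sum of all elements of $\bigcup_t\Phi_t$ with strictly positive coefficients. Then $A(f,t)\subset A(g,t)$ for all $g\in\Phi_t$. Thus, $A(f,t)$ is empty for all $t$, which contradicts the first step.

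Let $a'$ belong to $\bigcap_{f\in\Phi}A(f,t)$. The bipolar theorem gives $-a'\in\mathcal T_C(x)$. By Lemma 3.5 and $x\le u$, we get $a'\le t_n'u+r_n'$ with $t_n'\ge0$ and a null sequence $r_n'\in C$. This shows $a'\in\hat I$. Moreover, $\min(u,y)=0$ implies $0\le\min(a',y)\le r_n'$ for all $n$, and hence $\min(a',y)=0$.

Finally, we set $a:=a'+t\sum_{n>N}\gamma_ni_n$, where $N$ is so large that $\|a\|\le\delta$. Then $(u-a)^+\le t\sum_{n\le N}\gamma_ni_n\in I$. The remaining assertions follow from $0\le a\le a'+t\,u$. □

Next, we iterate this construction.

**Lemma 4.4.** *Let $v\in\hat I$. There is a sequence $\{a_k\}_{k\ge0}\subset\hat I$ with $a_0=v$ and $\|a_k\|\le4^{-k}$ for $k\ge1$ such that the sums $b_k:=a_0+\dots+a_k$ satisfy, for all $k\ge0$,*

$$d_k:=(3b_k-a_{k+1})^+\in I,\tag{4}$$

$$\min\big(a_{k+2},\,(2b_k-a_{k+1})^+\big)=0.\tag{5}$$

*Proof.* Lemma 4.3 with $u=3v$ yields $a_1$. Suppose that $a_0,\dots,a_{k+1}$ have been chosen and that $d_k\in I$. We apply Lemma 4.3 to $u:=12\,(a_{k+1}-2b_k)^+\in\hat I$ and $\delta=4^{-k-2}$, and we call the result $a_{k+2}$. Since $\min(u,(2b_k-a_{k+1})^+)=0$, we obtain (5). Moreover,

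$$3b_{k+1}=12\,(a_{k+1}-2b_k)+9\,(3b_k-a_{k+1})\le u+9d_k.$$

Hence, $d_{k+1}\le(u-a_{k+2})^++9d_k\in I$. □

The following lemma is the core of the argument. We use the series $\sum_k\pm a_k$ to split $v$ into two parts. Each part is then cut into pieces from $I$ in such a way that every subfamily of the pieces has a sum in $X$.

**Lemma 4.5.** *Every $v\in\hat I$ belongs to $\operatorname{cl}(I\cap[0,v])$.*

*Proof.* We may assume $v\neq0$. We take the sequence from Lemma 4.4 and set $u:=\sum_k2^ka_k$. By Yosida's theorem, we regard the elements of $I_u$ as functions on a compact space $\Omega$, with $u\equiv1$. For $A\subset\mathbb N_0$, we define

$$g_A:=\sum_{k\in A}a_k-\sum_{k\notin A}a_k,\qquad z_A:=\min(v,g_A^+).$$

These series converge in $X$. Since $0\le\sum_{k\ge n}a_k\le2^{-n}u$, their sums belong to $I_u$ and they also converge uniformly on $\Omega$.

*Step 1: Pointwise structure.* Fix $\omega\in\Omega$ with $v(\omega)>0$. In this step, all elements are evaluated at $\omega$. Since $a_k\to0$ and $b_k\ge v$, there is a smallest $m=m(\omega)\ge0$ with $a_{m+1}<2b_m$. By (5), $a_{m+2}=0$. Then $a_{m+2}<2b_{m+1}$, and we can repeat the argument. Together with the minimality of $m$, we get

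$$a_k=0\ \text{ for }k\ge m+2,\qquad a_k-b_{k-1}\ge v\ \text{ for }0\le k\le m,\tag{6}$$

where $b_{-1}:=0$. If $m$ and $m+1$ belong to $A$, then $g_A\ge a_m-b_{m-1}\ge v$. If neither belongs to $A$, then $g_A\le-v$. Thus,

$$z_A=v\ \text{ if }m,m+1\in A,\qquad z_A=0\ \text{ if }m,m+1\notin A.\tag{7}$$

*Step 2: Splitting of $v$.* Let $B:=\{k\in\mathbb N_0\mid k\equiv0\text{ or }k\equiv 1\bmod4\}$, and let $h$ be one of the elements $z_B$ and $v-z_B$ of $[0,v]$. By (7), $z_B(\omega)=0$ if $m(\omega)\equiv2$, and $(v-z_B)(\omega)=0$ if $m(\omega)\equiv0\bmod4$. We partition $\mathbb N_0$ into consecutive blocks $A_0,A_1,\dots$, namely

$$\{0,1,2\},\{3,\dots,6\},\{7,\dots,10\},\dots\quad\text{if }h=z_B,$$

$$\{0\},\{1,\dots,4\},\{5,\dots,8\},\dots\quad\text{if }h=v-z_B.$$

In both cases, $h(\omega)>0$ implies that $m(\omega)$ and $m(\omega)+1$ lie in the same block. We denote its index by $j(\omega)$.

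*Step 3: Subseries.* For $S\subset\mathbb N_0$, we set

$$h_S:=\min(h,z_{A(S)})\in X,\qquad A(S):=\bigcup_{j\in S}A_j,$$

and we abbreviate $h_j:=h_{\{j\}}$. By (7), $h_S(\omega)=h(\omega)$ if $h(\omega)>0$ and $j(\omega)\in S$. At all other points, $h_S(\omega)=0$. In particular, $h_{\mathbb N_0}=h$.

We claim that $h_j\in I$. Let $k:=\max A_j$. At a point with $h_j>0$ we have $m+1\le k$. Hence, $a_{k+1}=0$ by (6), and $d_k=3b_k\ge h_j$ at this point. Thus, $0\le h_j\le d_k$, and (4) gives the claim.

If $j(\omega)\ge n$, then $m(\omega)\ge n$, and (6) gives $h(\omega)\le v(\omega)\le a_n(\omega)$. Therefore,

$$0\le h_S-\sum_{j\in S,\ j<n}h_j\le a_n\qquad\forall n\in\mathbb N.$$

Since $\|a_n\|\to0$, we find $\sum_{j\in S}\langle f,h_j\rangle=\langle f,h_S\rangle$ for all positive $f\in X^\star$. These functionals separate points, because $C$ is closed and pointed. By the theorem of Diestel and Faires, $\sum_jh_j$ converges in norm, and its sum is $h$. The partial sums lie in $I\cap[0,h]$. Adding the partial sums for the two choices of $h$ finishes the proof. □

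We can now prove our main theorem.

**Theorem 4.6.** *Let the Banach space $X$ be a vector lattice with closed positive cone $C$. Suppose that $X$ is separable or reflexive or, more generally, has Corson's property. Then the following are equivalent.*

(i) *$X$ has the truncation property.*

(ii) *Every set with bounds in $X$ is $n$-polyhedric for all $n\in\mathbb N_0$.*

(iii) *The cone $C$ is polyhedric.*

(iv) *$\mathcal T_C(x)\cap-\mathcal T_C(x)=\operatorname{cl}I_x$ for all $x\in C$.*

*The implications* (i)⇒(ii)⇒(iii) *and* (i)⇒(iv)⇒(iii) *hold without Corson's property.*

*Proof.* (i)⇒(ii) is Theorem 4.2, and (ii)⇒(iii) is clear.

(i)⇒(iv). The inclusion "⊃" is clear. Let $\pm v\in\mathcal T_C(x)$. Lemma 3.5 gives $|v|\le t_nx+r_n$ with a null sequence $r_n\in C$. Hence, $Z(v,\{r_n\})\subset I_x$ and $v\in\operatorname{cl}I_x$.

(iv)⇒(iii). Let $\mu\in\mathcal T_C(x)^\circ$ and $v\in\mathcal T_C(x)\cap\mu^\perp$. By Lemma 3.5, $\pm v^-\in\mathcal T_C(x)$. Hence, there are $i_n\in I_x$ with $i_n\to v^-$. Since $\mu$ vanishes on $I_x$, it vanishes at $v^-$ and at $v^+$. Thus, $v^+-i_n\in\mathcal R_C(x)\cap\mu^\perp$, and this sequence converges to $v$.

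(iii)⇒(i). Let $v\in X$ and $e_n\to0$. Let $I$ be the ideal of all $z$ with $|z|\le t\max_{n\le N}(|v|-|e_n|)^+$ for some $t$ and $N$. By (3), there is a null sequence $r_n\ge|e_n|$, and $(v^\pm-r_n)^+\in I$. Hence, $v^\pm\in\hat I$. By Lemma 4.5, $v$ is a limit of differences $z_1-z_2$ with $z_1\in I\cap[0,v^+]$ and $z_2\in I\cap[0,v^-]$. These differences belong to $Z(v,\{e_n\})$. □

By [16, Lemma 4.4], the property of being $n$-polyhedric for all $n$ is preserved under intersections with finitely many closed half-spaces. This gives the following consequence.

**Corollary 4.7.** *Let $X$ be as in Theorem 4.6 and suppose that $C$ is polyhedric. Then the intersection of any set with bounds with finitely many closed half-spaces is $n$-polyhedric for all $n\in\mathbb N_0$.*

We compare Theorem 4.6 with earlier results.

1. By Lemma 3.6, the implication (i)⇒(ii) contains [16, Theorem 4.18], and with it the results of Mignot and Haraux. Example 4.12 shows that it is strictly more general, even in Hilbert spaces.
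2. Haraux [10, Corollary 2] derives (iii) from (1) in Hilbert spaces, and Wachsmuth derives the stronger conclusion (ii) from (1). For the spaces in Theorem 4.6, the two conclusions are in fact equivalent, whether or not (1) holds. We are not aware of an earlier converse to either result.
3. If $\mathcal T_C(x)=X$, then $x$ is called an almost interior point, and (iv) says that $x$ is quasi-interior. These notions are discussed in [9].

### 4.3. Besov spaces

Let $p,q\in(1,\infty)$, $p':=p/(p-1)$, $s>0$ and $X:=B^s_{p,q}(\mathbb R^d)$. We take for $L$ the lattice of measurable functions modulo null sets. The letter $c$ denotes constants which depend only on $d,p,q,s$ and on fixed auxiliary functions.

We recall some standard facts, see [3, Chapter 2] and [15, Section 2.5.12]. The space $X$ is reflexive and embeds into $L^p$. Hence, a bounded sequence in $X$ which converges in $L^p$ converges weakly in $X$. Let $u=\sum_{j\ge0}u_j$ be the Littlewood–Paley decomposition, where $u_j$ has its spectrum in $\{|\xi|\le2^{j+1}\}$, and let $u^k:=\sum_{j\le k}u_j$. Then, for $m=1,2$,

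$$\|u\|_X=\big\|\{2^{js}\|u_j\|_p\}_j\big\|_{\ell^q},\qquad\|\nabla^mu_j\|_p\le c\,2^{jm}\|u_j\|_p,\qquad\|u^k\|_\infty\le c\,\|u\|_\infty.$$

Products satisfy

$$\|fg\|_X\le c\,\big(\|f\|_\infty\|g\|_X+\|f\|_X\|g\|_\infty\big).\tag{8}$$

For $s<2$, a function $f\in L^p$ belongs to $X$ if and only if the equivalent norm

$$\|f\|_p+\big\|\{2^{ks}\omega_k(f)\}_{k\ge0}\big\|_{\ell^q},\qquad\omega_k(f):=\sup_{|h|\le2^{-k}}\|f(\cdot+h)-2f+f(\cdot-h)\|_p,\tag{9}$$

is finite. Finally, for $s<2$, Young's inequality for sequences yields

$$\big\|\{2^{ks}\sigma_k(u)\}_{k\ge0}\big\|_{\ell^q}\le c\,\|u\|_X,\qquad\sigma_k(u):=\sum_{j\ge0}\min(1,4^{j-k})\,\|u_j\|_p.\tag{10}$$

In the next three lemmas, *we assume $s=1+1/p$*. We fix a smooth function $\theta\colon\mathbb R\to[0,1]$ with $\theta=1$ on $(-\infty,1/2]$ and $\theta=0$ on $[1,\infty)$. The first lemma removes large values. It adapts the technique of Maz'ya and Hedberg of truncating a positive majorant, see [1, Sections 3.3 and 3.4].

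**Lemma 4.8.** *For every $u\in X$ there is $P\in L^p$ with $P\ge|u|$ and*

$$\|u\,\theta(P/\lambda)\|_X+\lambda\,\|1-\theta(P/\lambda)\|_X\le c\,\|u\|_X\qquad\forall\lambda>0.$$

*Proof.* There is a Schwartz function $\phi$ with $u_j=2^{jd}\phi(2^j\cdot)*u_j$ for all $j$. We choose $c_0$ such that $\kappa(y):=c_0(1+|y|^2)^{-d}$ dominates $|\phi|+|\nabla\phi|+|\nabla^2\phi|$, and we set

$$P_j:=2^{jd}\kappa(2^j\cdot)*|u_j|,\qquad P^k:=\sum_{j\le k}P_j,\qquad P:=\sum_{j\ge0}P_j.$$

Since $|\nabla\kappa|+|\nabla^2\kappa|\le c\,\kappa$, we have for $m=1,2$

$$|u_j|\le P_j,\qquad\|P_j\|_p\le c\,\|u_j\|_p,\qquad|\nabla^mu_j|+|\nabla^mP_j|\le c\,2^{jm}P_j.$$

Let $\Psi(\alpha,\beta)$ denote $\alpha\,\theta(\beta/\lambda)$ or $\lambda\,(1-\theta(\beta/\lambda))$. On the convex cone $\{|\alpha|\le\beta\}$, we have $|\nabla\Psi|+\beta\,|\nabla^2\Psi|\le c$, uniformly in $\lambda$. The functions $U:=(u,P)$ and $U^k:=(u^k,P^k)$ take their values in this cone. By the Cauchy–Schwarz inequality,

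$$|\nabla U^k|^2\le c\,\Big(\sum_{j\le k}2^jP_j\Big)^2\le c\,P^k\sum_{j\le k}4^jP_j.$$

The chain rule now gives $|\nabla^2(\Psi\circ U^k)|\le c\sum_{j\le k}4^jP_j$. Therefore,

$$\omega_k(\Psi\circ U)\le c\,\|U-U^k\|_p+c\,4^{-k}\|\nabla^2(\Psi\circ U^k)\|_p\le c\,\sigma_k(u).$$

Since $|\Psi\circ U|\le c\,P$ and $\|P\|_p\le c\,\|u\|_X$, the claim follows from (9) and (10). □

To remove small values, we need a one-dimensional estimate. The decomposition into intervals of monotonicity goes back to Bourdaud and Meyer [4].

**Lemma 4.9.** *Let $w=w_0+\dots+w_k$, where $w_j\in C^2(\mathbb R)$ and $w_j',w_j''\in L^p(\mathbb R)$. Suppose that $|w|\le B$. Then, for all $\rho,\varepsilon>0$,*

$$\Big\|\frac{\rho^2|w'|^2}{|w|+\rho|w'|+\varepsilon}\Big\|_p\le c\,\rho^s\sum_{j=0}^k\min\Big(\|w_j'\|_p^{1/p'}\|w_j''\|_p^{1/p},\ \big(B\rho/\varepsilon\big)^{1/p'}\|w_j''\|_p\Big).$$

*Proof.* Let $J$ run through the components of $\{w'\ne0\}$. The function $w'$ tends to zero at both ends of $J$, so $|w'|$ attains its maximum $M_J$ over $J$ at some $x_J$. Let $y_J\in J$ be the first point to the right of $x_J$ with $|w'(y_J)|=M_J/2$. From $|w|\le B$ we get $y_J-x_J\le4B/M_J$.

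For $\alpha>0$, the function $t\mapsto t^{2p-1}(\alpha+\rho t)^{-p}$ is increasing. Since $w$ is monotone on $J$, a substitution gives

$$\int_J\frac{\rho^{2p}|w'|^{2p}}{(|w|+\rho|w'|+\varepsilon)^p}\le\rho^{2p}M_J^{2p-1}\int_J\frac{|w'|}{(|w|+\rho M_J+\varepsilon)^p}\le\frac2{p-1}\,\rho^{p+1}(\eta_JM_J)^p,$$

where $\eta_J:=\big(\rho M_J/(\rho M_J+\varepsilon)\big)^{1/p'}\le1$.

We set $D_{j,J}:=|w_j'(x_J)-w_j'(y_J)|$, so that $M_J\le2\sum_jD_{j,J}$. By Minkowski's inequality, it remains to bound $\big(\sum_J(\eta_JD_{j,J})^p\big)^{1/p}$ by a multiple of each of the two terms in the minimum. For the first term, we use $|\alpha-\beta|^p\le2^{p-1}\big||\alpha|^{p-1}\alpha-|\beta|^{p-1}\beta\big|$ and find

$$\sum_JD_{j,J}^p\le c\int_{\mathbb R}|w_j'|^{p-1}|w_j''|\le c\,\|w_j'\|_p^{p-1}\|w_j''\|_p.$$

For the second term, Hölder's inequality yields

$$\eta_JD_{j,J}\le\Big(\frac{\rho M_J}\varepsilon\cdot\frac{4B}{M_J}\Big)^{1/p'}\|w_j''\|_{L^p(J)},$$

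and the intervals $J$ are disjoint. □

For $N\in\mathbb N$, we define a logarithmically slow truncation by

$$\varepsilon_N:=e^{-2N},\qquad\gamma_N(t):=\min\Big(1,\frac1N\log^+\frac{|t|}{\varepsilon_N}\Big),\qquad G_N(t):=\int_0^t\gamma_N(\tau)\,\mathrm d\tau.$$

The function $G_N$ is $1$-Lipschitz and vanishes on $[-\varepsilon_N,\varepsilon_N]$. Moreover, $G_N(t)\preceq t$ and $|G_N(t)-t|\le e^{-N}$.

**Lemma 4.10.** *If $u\in X\cap L^\infty$, then $G_N(u)\in X$ and $G_N(u)\rightharpoonup u$ in $X$.*

*Proof.* By dominated convergence, $G_N(u)\to u$ in $L^p$. Hence, it suffices to bound (9) for $G_N(u)$ uniformly in $N$. We omit the index $N$ and first show

$$|G(a+b)-2G(a)+G(a-b)|\le\frac cN\,\frac{b^2}{|a|+|b|+\varepsilon}\qquad\forall a,b\in\mathbb R.\tag{11}$$

We may assume $b>0$. The left-hand side is at most $\int_0^b|\gamma(a+t)-\gamma(a-t)|\,\mathrm dt$. If $2b\le|a|+\varepsilon$, then (11) follows from $|\gamma'(t)|\le2/(N(|t|+\varepsilon))$. Otherwise, $|a|+b+\varepsilon\le3b$. In this case, we use $|\gamma(\alpha)-\gamma(\beta)|\le N^{-1}\big|\log|\alpha/b|-\log|\beta/b|\big|$ and bound the integral by $\frac bN\int_{-3}^3\big|\log|t|\big|\,\mathrm dt$. This proves (11).

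Let $0<|h|\le2^{-k}$ and $B:=1+\sup_l\|u^l\|_\infty$. Taylor's formula for $u^k$ gives

$$\|u-u^k\|_p+\|u(\cdot\pm h)-(u^k\pm h\cdot\nabla u^k)\|_p\le c\,\sigma_k(u).$$

Together with (11) and the Lipschitz continuity of $G$, this implies

$$\|G(u(\cdot+h))-2G(u)+G(u(\cdot-h))\|_p\le c\,\sigma_k(u)+\frac cN\,\Big\|\frac{|h\cdot\nabla u^k|^2}{|u^k|+|h\cdot\nabla u^k|+\varepsilon}\Big\|_p.$$

On almost every line parallel to $h$, we apply Lemma 4.9 with $\rho=|h|$ to the restrictions of $u_0,\dots,u_k$. Then we take the $L^p$-norm over these lines. By the inequalities of Minkowski and Hölder, the last norm is at most

$$c\,|h|^s\sum_{j\le k}\min\Big(\|\nabla u_j\|_p^{1/p'}\|\nabla^2u_j\|_p^{1/p},\ (B|h|/\varepsilon)^{1/p'}\|\nabla^2u_j\|_p\Big).$$

Since $1/p'+2/p=2-1/p'=s$, we arrive at

$$2^{ks}\omega_k(G(u))\le c\,2^{ks}\sigma_k(u)+\frac cN\sum_{j\le k}\min\big(1,B\,e^{2N}2^{j-k}\big)^{1/p'}\,2^{js}\|u_j\|_p.$$

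The last sum is a convolution with a sequence whose $\ell^1$-norm is at most $c\,(N+\log B)$. Young's inequality and (10) give $\|G(u)\|_X\le c\,(1+\log B)\,\|u\|_X$. □

**Theorem 4.11.** *Let $d\in\mathbb N$, $p,q\in(1,\infty)$, $s>0$ and $X=B^s_{p,q}(\mathbb R^d)$. Each of the statements* (i), (ii), (iii) *of Theorem 4.6 is equivalent to $s\le1+1/p$.*

*Proof.* By Theorem 4.2, we have (i)⇒(ii)⇒(iii). For $s<1+1/p$, the space $X$ is a sublattice of $L$ which satisfies (1), see [16, Example 4.21(4)], which rests on [4, 13]. Hence, (i) follows from Lemma 3.6.

Let $s=1+1/p$, $v\in X$ and $e_n\to0$. We abbreviate $Z:=Z(v,\{e_n\})$ and note that $\operatorname{cl}Z$ is weakly closed. Let $P$ and $Q_n$ be the majorants of $v$ and $e_n$ from Lemma 4.8. For fixed $\lambda>0$ and $N\in\mathbb N$, we define

$$v_\lambda:=v\,\theta(P/\lambda),\qquad y:=G_N(v_\lambda),\qquad z_n:=y\,\theta(2Q_n/\varepsilon_N).$$

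Then $|v_\lambda|\le\lambda$, $y\in X\cap L^\infty$ and $z_n\preceq v$. By Lemma 4.8, the functions $1-\theta(2Q_n/\varepsilon_N)$ tend to zero in $X$, and they are bounded by $1$. Hence, $\{z_n\}$ is bounded in $X$ by (8), and $z_n\to y$ in $L^p$. Thus, $z_n\rightharpoonup y$.

Where $z_n\ne0$, we have $|v|>\varepsilon_N>2|e_n|$. This gives $|z_n|\le2\,(|v|-|e_n|)^+$, so $z_n\in Z$ and $y\in\operatorname{cl}Z$. Letting $N\to\infty$, Lemma 4.10 yields $v_\lambda\in\operatorname{cl}Z$. Finally, $v_\lambda$ is bounded in $X$ by Lemma 4.8 and tends to $v$ in $L^p$ as $\lambda\to\infty$. Hence, $v\in\operatorname{cl}Z$, and (i) holds.

Now let $s>1+1/p$. We write $\xi=(\xi_1,\xi')\in\mathbb R^d$, fix $0\le\zeta\in C_c^\infty(\mathbb R^{d-1})$ with integral $1$, and set $(Su)(t):=\int u(t,\xi')\,\zeta(\xi')\,\mathrm d\xi'$. For $d=1$, we set $Su:=u$. The one-dimensional Bernstein inequality gives $\|Su_j\|_{C_b^1}\le c\,2^{j(1+1/p)}\|u_j\|_p$. Thus, $S\colon X\to C^1_b(\mathbb R)$ is bounded.

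Let $0\le\chi\in C_c^\infty(\mathbb R^d)$ be equal to $1$ near $\{0\}\times\operatorname{supp}\zeta$. We set

$$x:=\xi_1^2\chi,\qquad v:=\xi_1\chi,\qquad\langle\mu,u\rangle:=-(Su)(0).$$

Then $\mu\in\mathcal T_C(x)^\circ$. From $v+\delta\chi+x/(4\delta)\ge0$ for all $\delta>0$, we get $v\in\mathcal T_C(x)\cap\mu^\perp$. Every $w\in\mathcal R_C(x)\cap\mu^\perp$ satisfies $(Sw)(0)=0$ and $(Sw)(t)\ge-\tau t^2$ near $0$ for some $\tau$. Hence, $(Sw)'(0)=0$. Since $(Sv)'(0)=1$, the cone $C$ is not polyhedric. □

The failure of polyhedricity at higher smoothness was observed for $H_0^2$ by Rao and Sokołowski [14]. The main point of Theorem 4.11 is the case $s=1+1/p$, in which $X$ is not a lattice. Indeed, the supremum of $\xi_1\chi$ and $0$ in $X$ would lie below all functions $\frac12\big(\xi_1+(\xi_1^2+1/n)^{1/2}\big)\chi$. It would thus equal $\xi_1^+\chi$, for which (9) is infinite.

In particular, the metric projection onto any non-empty set $\{u\in H^{3/2}(\mathbb R^d)\mid u_a\le u\le u_b\text{ a.e.}\}$ with measurable bounds is directionally differentiable. This follows from the theorem of Mignot and Haraux, see [16, Theorem 5.2].

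### 4.4. Counterexamples

In the following examples, $X$ is a space of functions on a countable set with the pointwise order. The point evaluations are continuous, so $C$ is closed. The first example shows that (1) is not necessary.

**Example 4.12.** Let $X$ be the Hilbert space of all functions $f=\alpha+g$ on $\mathbb N\times\{1,2\}$, where $\alpha\in\mathbb R$ and

$$\|f\|^2:=\alpha^2+\sum_{k=1}^\infty\Big(g(k,1)^2+k^2\big(g(k,2)-2g(k,1)\big)^2\Big)<\infty.$$

If $\alpha\ne0$, then $|f|$ differs from $f$ or $-f$ at only finitely many points. If $\alpha=0$, then $\||f|\|\le\|f\|$. Thus, $X$ is a vector lattice.

Let $f_k:=-1+g_k$, where $g_k(k,1)=1$, $g_k(k,2)=2$ and $g_k=0$ elsewhere. Then $\|f_k\|=\sqrt2$ and $\|f_k^+\|=k$. The null sequence $k^{-1/2}f_k$ has unbounded positive parts, so (1) fails.

Nevertheless, $X$ has the truncation property. A null sequence $\{e_n\}$ converges uniformly. Hence, $Z(v,\{e_n\})$ contains every $z\in X$ with $z\preceq v$ for which $|v|$ is bounded away from zero on $\{z\ne0\}$. If the constant part of $v$ is non-zero, we can take $z=v$. Otherwise, we take the restrictions of $v$ to $\{1,\dots,N\}\times\{1,2\}$, extended by zero, and these converge to $v$.

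The second example shows that (1) cannot simply be omitted, not even in a separable Hilbert space.

**Example 4.13.** Let $X$ consist of the sequences $f(k)=\alpha+(\beta+g(k))/k$ with $\alpha,\beta\in\mathbb R$ and $g\in\ell^2$, and let $\|f\|^2:=\alpha^2+\beta^2+\|g\|_{\ell^2}^2$. If $(\alpha,\beta)\ne0$, the sign of $f$ is eventually constant. Otherwise, $|f(k)|=|g(k)|/k$. Thus, $X$ is a vector lattice.

We set $x(k):=k^{-2}$, $v(k):=-1/k$ and $\langle\mu,f\rangle:=-\alpha$. Then $\mu\in\mathcal T_C(x)^\circ$. Since $v+\delta+x/(4\delta)\ge0$ for all $\delta>0$, we have $v\in\mathcal T_C(x)\cap\mu^\perp$. All elements of $\mathcal R_C(x)\cap\mu^\perp$ satisfy $\beta\ge0$, whereas $v$ has $\beta=-1$. Hence, $C$ is not polyhedric.

The last example shows that Theorem 4.6 becomes false if Corson's property is dropped.

**Example 4.14.** We equip $\{0,1\}^n$ with the uniform probability $\mathbb P$. The distance of two distinct points is $2^{-k}$, where $k$ is the first index at which they differ. Let $\pi_k$ flip the $k$-th coordinate. For $g\colon\{0,1\}^n\to\mathbb R$, we set

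$$\|g\|_n:=\max|g|+\operatorname{Lip}(g),\qquad[g]_n:=\sum_{k=1}^n2^k\,\mathbb E\,|g-g\circ\pi_k|.$$

Let $X$ be the Banach space of all sequences $f=\{f_n\}$ of such functions with $\|f_n\|_n\to0$ and $\|f\|:=\sup_n(\|f_n\|_n+[f_n]_n)<\infty$. It is a vector lattice.

Every $g\ge0$ on $\{0,1\}^n$ has a majorant $\hat g$ which vanishes on $E:=\{g=0\}$ and satisfies $\|\hat g\|_n+[\hat g]_n\le6\|g\|_n$. If $E$ is empty, we take a constant. Otherwise, we take $\hat g:=\|g\|_n\operatorname{dist}(\cdot,E)$. To check the bound, write the complement of $E$ as a disjoint union of maximal cylinders $H$, each given by fixing the first $m=m(H)$ coordinates. On $H$ we have $\operatorname{dist}(\cdot,E)=2^{-m}$, and $[\mathbf 1_H]_n\le2^{m+2}\,\mathbb P(H)$. Thus, $[\operatorname{dist}(\cdot,E)]_n\le4$.

Let $x\in C$, and let $g\in C$ vanish on $\{x=0\}$. We define $r^N\in C$ by $r^N_n:=0$ for $n\le N$ and $r_n^N:=\hat g_n$ for $n>N$. Then $r^N\to0$ and $g\le t_Nx+r^N$ for some $t_N$. By Lemma 3.5, $\pm g\in\mathcal T_C(x)$. Since $r^N$ also vanishes on $\{x=0\}$, the same argument gives $\pm r^N\in\mathcal T_C(x)$.

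If $\mu\in\mathcal T_C(x)^\circ$ and $v\in\mathcal T_C(x)\cap\mu^\perp$, we can apply this to $g=v^-$. We obtain $v+r^N\in\mathcal R_C(x)\cap\mu^\perp$. Hence, $C$ is polyhedric.

Now let $x_n\equiv4^{-n}$ and $v_n(\omega):=n^{-1}\sum_{k=1}^n2^{-k}\omega_k$. Then $\|v_n\|_n\le3/n$ and $[v_n]_n=1$. Thus, $v\in C$ and $\pm v\in\mathcal T_C(x)$. Every $u\in I_x$ satisfies $[u_n]_n\le2^{n+2}\max|u_n|\to0$, so $\|v-u\|\ge1$. Consequently, (iii) holds, while (iv) and (i) fail.

### 4.5. Summary

Table 4.1 lists the properties of the spaces considered above. In each row with the truncation property, all sets with bounds are $n$-polyhedric for all $n$.

| | lattice with (1) | truncation property | $C$ polyhedric |
|---|:-:|:-:|:-:|
| setting of [16, Theorem 4.18] | ✓ | ✓ | ✓ |
| Example 4.12 | ✗ | ✓ | ✓ |
| $B^s_{p,q}(\mathbb R^d)$, $s=1+1/p$ | ✗ | ✓ | ✓ |
| $B^s_{p,q}(\mathbb R^d)$, $s>1+1/p$ | ✗ | ✗ | ✗ |
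| Example 4.13 | ✗ | ✗ | ✗ |
| Example 4.14 | ✗ | ✗ | ✓ |

Table 4.1: Comparison of the conditions. In the Besov spaces, $p,q\in(1,\infty)$.

## 5. Conclusions

The truncation property implies that all sets with bounds are $n$-polyhedric for all $n$. It is also necessary in separable or reflexive vector lattices, and in the Besov spaces with $s>0$ and $p,q\in(1,\infty)$. In both classes, it is enough to test the positive cone. For vector lattices without Corson's property, we have proved only its sufficiency. It remains open whether the polyhedricity of the positive cone implies the $n$-polyhedricity of all sets with bounds in these spaces.
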